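# A SHORT PROOF THAT ACTIVATION INTERVENTIONS NEED NOT IDENTIFY COMPONENT RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rankings of network components are commonly inferred from finitely many activation interventions. A recent theorem shows that two decompositions can agree on all such evidence and still rank two components oppositely on a held-out contrast. We give a short, self-contained proof of the full theorem, including its unit operator norm and its bound on the reversed gap. The evidence fixes only the *sum* of the two held-out interchange states, so the states can be made to trade places. This negates the gap exactly and proves non-identification without derivatives, estimates or a steering margin. The quantitative clause follows from the same identity by one further substitution. That substitution uses the original gradient direction, which we show the statement forces for affine readouts. The exchange also extends to every permutation of any number of parallel components.

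## 1 INTRODUCTION

Circuit analysis scores a component by replacing its activation and measuring the change in the output (Vig et al., 2020; Wang et al., 2023). Anonymous (2026, Thm. 1) proves that a finite family of such measurements can leave a held-out ranking undetermined. That proof, the only earlier one we know, computes the displacement exposed by each intervention operator, solves for the perturbations that make these displacements vanish, and steers the ranking through a first-order expansion. We ask: *how much of this does the conclusion need?* Non-identification needs only a symmetry, and the unit-norm refinement needs one more inequality.

**Contributions.**

1. **The full theorem has a direct proof with no auxiliary lemmas** (Thm. 1). One observation covers natural behavior and all intervention operators together.
2. **Non-identification follows by exchanging two states** (§3). Without a norm budget, the regularity and margin hypotheses can be dropped. Coverage then characterizes identification within the redistribution class (Cor. 1), and every permutation of $k$ components is attainable (Cor. 2).
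3. **The step we retain is dictated by the statement** (§4). For affine readouts, exactly one displacement meets the quantitative clause (Prop. 1).

## 2 SETUP

We use the setting of Anonymous (2026). At one site of a network $f$, the residual stream is $h=c+a+b\in\mathbb R^d$. The two *parallel writes* $a,b$ and a feature map $\phi$ with values in $\mathbb R^q$ are functions of the incoming stream. A scalar readout $\Psi$ runs the rest of the network from $h$ and measures the output. For $W\in\mathbb R^{d\times q}$, the *redistributed* network $f_W$ has writes $a+W\phi$ and $b-W\phi$, and is otherwise the same as $f$.

**Evidence.** Fix probe inputs $x_1,\dots,x_P$, and put

$$S:=\operatorname{span}\{\phi(x_1),\dots,\phi(x_P)\},\qquad \Omega:=\{W: W\text{ vanishes on }S\}.$$

The *probe family* $\mathcal I$ is a finite set of interventions. Each runs a probe input and replaces a write $w\in\{a,b\}$ by zero, by its value at another probe, or by its mean over a reference set $R$ with $\overline\phi_R\in S$. We also allow interventions elsewhere in the network that leave the pair to be computed from its common incoming stream and summed. An estimator sees natural inputs, outputs and residual streams, together with the outcomes of $\mathcal I$.

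**Notation.** For an evaluation pair $(x',x)$ outside the probe set, let $u:=\phi(x')-\phi(x)$, let $u_\perp$ be its orthogonal projection onto $S^\perp$, and let $r:=\|u_\perp\|$. The two *interchange states* and the *gap* of $f$ are

$$\tilde s_a:=h(x)+a(x')-a(x),\qquad \tilde s_b:=h(x)+b(x')-b(x),\qquad \Delta(0):=\Psi(\tilde s_a)-\Psi(\tilde s_b).$$

Write $\Delta(W)$ for the gap computed in $f_W$. Its sign is the ordering of the two components.

## 3 THE EVIDENCE FIXES ONLY THE SUM OF THE INTERCHANGE STATES

Up to its last paragraph, the following statement is Theorem 1 of Anonymous (2026). The last paragraph strengthens it.

**Theorem 1** (Non-identification)**.** *Assume*

*(H1) $u_\perp\neq0$.*

*(H2) $\nabla\Psi$ exists and is $L$-Lipschitz on the closed balls of radius $r$ about $\tilde s_a$ and $\tilde s_b$, and $G:=\nabla\Psi(\tilde s_a)+\nabla\Psi(\tilde s_b)\ne0$.*

*(H3) $0<|\Delta(0)|<r\|G\|-\omega_\Psi(r)$, where*

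$$\omega_\Psi(r):=\sum_{w\in\{a,b\}}\ \sup_{\|z\|\le r}\big|\Psi(\tilde s_w+z)-\Psi(\tilde s_w)-\langle\nabla\Psi(\tilde s_w),z\rangle\big|.$$

*Then some $W^\star\in\Omega$ with $\|W^\star\|_{\rm op}=1$ has the following properties.*

1. *The networks $f$ and $f_{W^\star}$ have different writes, but the same output and the same residual streams on every input.*
2. *Every intervention in $\mathcal I$ has the same outcome in both networks.*
3. *$\operatorname{sign}\Delta(W^\star)=-\operatorname{sign}\Delta(0)$ and $|\Delta(W^\star)|\ge r\|G\|-\omega_\Psi(r)-|\Delta(0)|>0$.*

*In particular, no estimator identifies the ordering of $a$ and $b$.*

*This last conclusion needs only (H1) and $\Delta(0)\neq0$. Under these two assumptions, for an arbitrary function $\Psi$, some $W^\circ\in\Omega$ satisfies clauses 1 and 2 and has $\Delta(W^\circ)=-\Delta(0)$.*

*Proof.* For nonzero $v\in\mathbb R^d$, put $W_v:=v\,u_\perp^\top/r^2$. This matrix vanishes on $S$, sends $u$ to $v$, and has operator norm $\|v\|/r$.

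Passing to $f_{W_v}$ preserves $a+b$ on every incoming stream. Since $W_v$ vanishes on $S$, it also preserves $a$ and $b$ separately at every probe and in every reference mean. Natural runs and interventions in $\mathcal I$ use the writes only through these quantities, so their streams and outcomes are unchanged. On the evaluation pair, however, $a(x')-a(x)$ gains $v$ and $b(x')-b(x)$ loses $v$. Thus clauses 1 and 2 hold for every $W_v$, and

$$\Delta(W_v)=\Psi(\tilde s_a+v)-\Psi(\tilde s_b-v).\tag{1}$$

*Exchange.* Take $v=\tilde s_b-\tilde s_a$, which is nonzero because $\Delta(0)\ne0$. The two states in (1) trade places, so $W^\circ:=W_v$ has gap $-\Delta(0)$. The same evidence now arises from two networks with opposite orderings, so no estimator identifies the ordering.

*Unit norm.* Under (H2) and (H3), take $v=\varepsilon rG/\|G\|$ with $\varepsilon:=-\operatorname{sign}\Delta(0)$. Then $W^\star:=W_v$ has norm one. By the definition of $\omega_\Psi$, the right side of (1) is within $\omega_\Psi(r)$ of $\Delta(0)+\langle G,v\rangle$. Therefore

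$$\varepsilon\,\Delta(W^\star)\ \ge\ -|\Delta(0)|+r\|G\|-\omega_\Psi(r)\ >\ 0,$$

which is clause 3. □

The original statement also records the standard bound $\omega_\Psi(r)\le Lr^2$. The proof does not use it, and App. A verifies it.

**The exchange is not a relabeling.** Renaming $a$ and $b$ would exchange their probe outcomes as well. Under $W^\circ$, each component keeps all of its own probe outcomes and receives the other's held-out state. Since $W^\circ$ does not depend on $\Psi$, one witness negates the gap for every readout simultaneously.

**Corollary 1** (Coverage is necessary and sufficient)**.** *Let $\Delta(0)\ne0$. The evidence identifies the ordering within $\{f_W:W\in\Omega\}$ if and only if $u\in S$.*

If $u\in S$, then $Wu=0$ for all $W\in\Omega$, so neither interchange state moves. This direction is Corollary 1 of Anonymous (2026). If $u\notin S$, the exchange applies. The margin (H3) is thus relevant only to the size of the witness and of the reversed gap.

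**Corollary 2** (Every permutation is attainable)**.** *Let the site have $k$ parallel writes $a_1,\dots,a_k$, any of which $\mathcal I$ may probe. Take $n$ evaluation pairs whose projected contrasts $u_{1\perp},\dots,u_{n\perp}$ are linearly independent, and any permutation $\pi$ of $\{1,\dots,k\}$. There are $W_1,\dots,W_k\in\Omega$ summing to zero such that the writes $a_i+W_i\phi$ preserve all the evidence, and component $i$ acquires the original interchange state of component $\pi(i)$ on all $n$ pairs.*

In particular, the effects averaged over these pairs are permuted exactly. The proof is in App. A.

## 4 COMPARISON WITH THE ORIGINAL PROOF

**The operators need no separate treatment.** The original argument (Anonymous, 2026, Lems. 1–2 and App. B.1) derives displacement formulas for zero ablation, interchange and mean ablation. It checks that each vanishes, and then describes $\Omega$ row by row. Here the values from which the interventions are assembled are unchanged, so there is nothing to compute for any individual probe operator. No description of $\Omega$ is needed either. What remains of the two lemmas is the cancellation in $a+b$ and identity (1).

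**Non-identification needs no analysis.** The original proof reaches this conclusion through clause 3, and so through gradients, a remainder and (H3). The exchange reaches it by substitution, and works even when the gradient carries no information.

For example, take $d=q=1$ and real inputs $y$, with

$$c(y)=\phi(y)=y,\qquad a(y)=y/2,\qquad b(y)=1-y/2.$$

Probe at $0$ and evaluate at $(x',x)=(1,-1)$. Then $r=2$, $\tilde s_a=1$ and $\tilde s_b=-1$. For $\Psi(t)=3t-t^3$ we have $G=0$, so (H2) and (H3) both fail. Yet $W^\circ=-1$ changes the gap from $4$ to $-4$.

**The unit-norm direction is forced.** Our $W^\star$ is the witness of Anonymous (2026), and the final inequality is that paper's estimate. We claim neither as new. No proof of the full statement can use a different displacement in general:

**Proposition 1** (Uniqueness of the displacement)**.** *Suppose $\Psi$ is affine and (H1)–(H3) hold. Every $W\in\Omega$ with $\|W\|_{\rm op}\le1$ that satisfies clause 3 has*

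$$Wu=-\operatorname{sign}(\Delta(0))\,rG/\|G\|.$$

The proof is in App. A. The example above with $\Psi(t)=t$ satisfies these hypotheses.

## 5 RELATED WORK

**Non-identification from interventions.** Anonymous (2026) is the closest work. The theorem, the redistribution $f_W$, the rank-one matrices supported on $u_\perp$ (Rem. 6 there) and identity (1) all come from it. It also composes redistributions along a chain of components (Rem. 7) and fits a three-component reversal numerically. Our additions are the exchange, the single argument for all operators, the converse in Cor. 1, Cor. 2 and Prop. 1.

**Additive decompositions.** Moving a function between two summands while keeping their total is classical, and underlies concurvity in additive models (Buja et al., 1989; Siems et al., 2023). Laouar & Yamada (2026, Prop. 1) state it for two neural pathways. Those results preserve predictions, whereas the present setting also requires preserving interventions on each summand.

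**Estimability and rank-one edits.** Corollary 1 parallels the fact that a linear functional of regression coefficients is estimable exactly when it lies in the row space of the design (Searle, 1971). The exchange supplies the corresponding criterion for the sign of a nonlinear gap. Prescribing one value of a linear map by a rank-one correction is familiar from secant updates (Broyden, 1965) and model editing (Meng et al., 2022).

**Other impossibility results.** Bilodeau et al. (2024) limit what complete and linear attribution methods reveal about counterfactual behavior. Méloux et al. (2025) enumerate competing explanations of small networks. Caraker et al. (2026) obtain a ranking impossibility from models that order collinear features oppositely. Our proof uses none of these results.

## 6 LIMITATIONS

Three boundaries apply. **Norm:** the exchange has operator norm $\|\tilde s_a-\tilde s_b\|/r$, which can exceed one. It therefore does not replace the second substitution in the proof, and Cors. 1–2 impose no norm budget. For the unit-norm clause, the simplification lies in the route to the witness, which is itself unchanged. **Model class:** as in the original theorem, $f_W$ adds two canceling side paths and need not arise from other weights in the same architecture. **Scope:** the results are exact statements about specified contrasts. We report no experiments and make no claim about generalization to other contrasts.

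## 7 CONCLUSION

When a contrast leaves the probe span, its two interchange states can be moved by any pair of opposite vectors without changing the evidence. Moving each onto the other proves non-identification. Moving them along the gap gradient gives the unit-norm bound, and with it the full theorem.

## A REMAINING PROOFS

The proof of Theorem 1 in §3 depends on nothing in this appendix.

**The remainder bound.** For $s\in\{\tilde s_a,\tilde s_b\}$ and $\|z\|\le r$, (H2) gives

$$\big|\Psi(s+z)-\Psi(s)-\langle\nabla\Psi(s),z\rangle\big|=\Big|\int_0^1\langle\nabla\Psi(s+tz)-\nabla\Psi(s),z\rangle\,dt\Big|\le\tfrac12Lr^2.$$

Adding the two suprema gives $\omega_\Psi(r)\le Lr^2$. □

**Proof of Corollary 2.** Let $u_j$ be the feature contrast of pair $j$, and let $s_{ij}$ be the original interchange state of component $i$ on that pair. Let $U$ have columns $u_{j\perp}$, and let $V_i$ have columns $s_{\pi(i)j}-s_{ij}$. By linear independence we may define

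$$W_i:=V_i(U^\top U)^{-1}U^\top.$$

Since $U^\top$ vanishes on $S$, we have $W_i\in\Omega$. Since $\pi$ is a permutation, $\sum_iV_i=0$, and hence $\sum_iW_i=0$. The total write is therefore preserved everywhere, and each write is preserved at the probes and in the reference means. So the evidence is unchanged. Finally, $W_iu_j=W_iu_{j\perp}$ is column $j$ of $V_i$, so the new interchange state is $s_{ij}+W_iu_j=s_{\pi(i)j}$. □

**Proof of Proposition 1.** Put $\varepsilon:=-\operatorname{sign}\Delta(0)$. The interchange states of $f_W$ are $\tilde s_a+Wu$ and $\tilde s_b-Wu$. Since $\Psi$ is affine, $\omega_\Psi=0$ and $\Delta(W)=\Delta(0)+\langle G,Wu\rangle$. Clause 3 therefore gives $\langle\varepsilon G,Wu\rangle\ge r\|G\|$. On the other hand, $\|Wu\|=\|Wu_\perp\|\le r$. Equality must hold in the Cauchy–Schwarz inequality, which forces $Wu=\varepsilon rG/\|G\|$. □
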